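\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\title{Nonlinear Two-Time-Scale Stochastic Approximation:\\ When the Slow Phase Is Not a Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
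\maketitle

\begin{abstract}
Consider two-time-scale stochastic approximation with stepsizes $\alpha_k\asymp k^{-a}$ and $\beta_k\sim\beta/k$. Sarkar and Aggarwal showed that a nonlinear remainder of order $1+\rho$ degrades the mean-square rate of the slow error $Y_k$ to $k^{-s}$ whenever $s=a(1+\rho)<1$, and they traced the loss to a bias. We ask whether it has to be one. The standard assumptions allow the remainder to depend on the slow iterate. We prove that the Lipschitz constant $\kappa$ of this dependence drives a second sharp transition, at
\[
  \kappa_*=b-\frac{s}{2\beta},
\]
where $b$ is the slow contraction rate. For $\kappa\le\kappa_*$, every limit law of $k^{s/2}Y_k$ is a point mass. For each $\kappa>\kappa_*$, the loss can be pure variance, and the possible limits are universal. With Gaussian noise and two auxiliary slow coordinates, $k^{s/2}Y_k$ can converge almost surely to a random vector with any prescribed compactly supported law, up to scale. It can also follow, in logarithmic time, an orbit of any prescribed compactly supported smooth flow, including a chaotic one. We determine the worst-case variance exponent for every $\kappa$ and the exact radius of the ball that carries the limit laws. Finally, for general contractive recursions that are only directionally differentiable at equilibrium, we prove that the rescaled error tracks an explicit differential equation. For monotone problems, this equation forces a deterministic limit.
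\end{abstract}

\section{Introduction}

A two-time-scale stochastic approximation (TTSA) couples a fast iterate to a slow one:
\begin{equation}\label{eq:general}
\begin{aligned}
  x_{k+1}&=x_k+\alpha_k\big(h(x_k,y_k)+\xi_{k+1}\big),\\
  y_{k+1}&=y_k+\beta_k\big(g(x_k,y_k)+\zeta_{k+1}\big).
\end{aligned}
\end{equation}
We take $\alpha_k\asymp k^{-a}$ with $a\in(1/2,1)$ and $\beta_k\sim\beta/k$, and we place the equilibrium at the origin.

If the drifts are linear, or linear up to second-order terms, the slow iterate is asymptotically Gaussian on the scale $k^{-1/2}$ \cite{konda,mokkadem}. If they are merely Lipschitz and contractive, its mean-square error is $O(k^{-a})$, by Chandak's improvement \cite{chandak} of a bound of Doan \cite{doan}. Han, Li, and Zhang \cite{han} obtain $O(k^{-1})$ under local linearity and give an example in which this rate fails. Sarkar and Aggarwal \cite{sa} locate the boundary. A remainder of order $1+\rho$ gives the sharp rate $k^{-1}+k^{-s}$, where $s=a(1+\rho)$. We call the regime $s<1$ the \emph{slow phase}.

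The loss in the slow phase is usually understood as a bias. The lower bound of \cite{sa} is a bound on the mean of the slow iterate, and that paper suggests seeking central limit theorems after the bias has been centered. Work on constant stepsizes points the same way. Nonsmooth single-time-scale recursions have a deterministic bias of order $\sqrt\alpha$, which extrapolation removes \cite{zhcx,zx}. Bias and extrapolation for nonlinear TTSA are studied in \cite{lamouri,madhu}. To our knowledge, the following question has not been raised.
\begin{quote}
\emph{Is the error in the slow phase always a bias? If not, what can it do on its own scale $k^{-s/2}$?}
\end{quote}

We study the question in the normal form of \cite{sa}, with one change: the remainder may depend on the slow iterate. The transfer theorem of \cite{sa} and the assumptions of \cite{chandak} already allow this. The change has no effect on the worst-case mean-square rate, so those analyses cannot detect it.

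\paragraph{A scalar example.}
Let the noises be independent standard Gaussians, let $x_0=y_0=0$ and $\beta>1/2$, and take
\[
  h(x,y)=-x,\qquad g(x,y)=-y+\operatorname{median}\big(-|x|,\,2y,\,|x|\big).
\]
The drifts are piecewise linear, and the reduced drift is $g(0,y)=-y$. In the fixed-point language of \cite{chandak}, both contraction factors are zero. By symmetry, $\E y_k=0$ for every $k$. Nevertheless, $y_k/\sqrt{\alpha_k}$ converges almost surely to $\pm r_0$, where $r_0>0$ is deterministic and the sign is a fair coin. The error has the worst-case order $k^{-a}$, and all of it is variance.

\paragraph{A second phase transition.}
Let $\kappa$ be the Lipschitz constant of the remainder in the slow variable. We call it the \emph{feedback gain}. Let $b$ be the slow contraction rate and put $\kappa_*=b-s/(2\beta)$. Table~\ref{tab:regimes} lists the three regimes. At $\kappa_*$, the family of possible limit laws jumps from the point masses to all compactly supported laws, up to scale.

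\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Feedback gain & Worst-case variance exponent & Limit laws of $k^{s/2}Y_k$\\
\midrule
$\kappa\le b-1/(2\beta)$ & $1$ & point masses\\
$b-1/(2\beta)<\kappa\le\kappa_*$ & $2\beta(b-\kappa)$ & point masses\\
$\kappa>\kappa_*$ & $s$ & any compactly supported law, up to scale\\
\bottomrule
\end{tabular}
\caption{Regimes inside the slow phase. The worst-case mean-square exponent is $s$ in every row. The last entry refers to the marginal obtained by dropping two auxiliary slow coordinates.}
\label{tab:regimes}
\end{table}

\paragraph{Why contraction does not prevent this.}
The usual assumptions make the slow drift contractive when the fast iterate sits at its equilibrium. The fast iterate, however, stays at distance about $\sqrt{\alpha_k}$ from that equilibrium. Within distance $k^{-s/2}$ of its target, the slow iterate therefore sees an averaged drift whose size is controlled but whose shape is not. Above $\kappa_*$, the shape can be essentially arbitrary.

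\paragraph{Technical novelty.}
Several of our tools are classical. We use averaging \cite{khas} and ergodic theorems for decreasing-step schemes \cite{pelletier,lp}. We use asymptotic pseudotrajectories and their shadowing \cite{benaim}, and the principle that noise prevents convergence to unstable points \cite{pemantle}. The subtraction of averaged noise follows \cite{chandak}, and the Abel transform follows \cite{sa}. The middle row of Table~\ref{tab:regimes} is a version of the known slow convergence of weakly contracting recursions \cite{lxzhang}. That noise can create new stable states is an old theme in physics \cite{hl}, and embedding arbitrary dynamics in a restricted class of systems goes back at least to Smale \cite{smale}.

The new ingredient is a planar recursion that spontaneously breaks its rotational symmetry. Its modulus serves as a clock, and its angle converges to an exactly uniform random variable. Measured against this modulus, the remaining coordinates can be made to run a prescribed recursion. This gives exact limit laws and true orbits from a time-independent Lipschitz drift, at every gain above $\kappa_*$.

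\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*]
\item We find the worst-case variance exponent for every feedback gain. It is attained by a scalar recursion with zero bias (Theorems~\ref{thm:variance} and~\ref{thm:clip}).
\item We show that all limit laws lie in an explicit ball, and that they are point masses when $\kappa\le\kappa_*$ (Theorem~\ref{thm:rigid}).
\item For every $\kappa>\kappa_*$, we realize every law and every compactly supported smooth flow on a smaller ball. Its radius tends to the optimal one as $\kappa\to\infty$ (Theorem~\ref{thm:universal}).
\item We prove an almost sure scaling limit for general contractive TTSA with nonsmooth, fully coupled drifts. It shows that the leading error is deterministic for monotone problems (Theorem~\ref{thm:ode} and Corollary~\ref{cor:monotone}).
\end{enumerate}

\section{Local normal form with feedback}

Fix $a\in(1/2,1)$ and $\rho\ge0$, and write
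\[
  p=1+\rho,\qquad s=ap.
\]
\emph{We assume $s<1$ throughout}, so $p<2$. With $\bar k=k+k_0$, the stepsizes are
\[
  \alpha_k=\alpha\bar k^{-a},\qquad \beta_k=\beta\bar k^{-1}.
\]
Norms are Euclidean, $\Var(Y)=\E\norm{Y-\E Y}^2$, and $\Pi_t$ is the projection onto the closed ball of radius $t$ about the origin. The normal form is
\begin{align}
  X_{k+1}&=(I-\alpha_kA)X_k+\alpha_k\xi_{k+1},\label{eq:fast}\\
  Y_{k+1}&=(I-\beta_kB)Y_k+\beta_k\big(HX_k+R(X_k,Y_k)+\zeta_{k+1}\big),\label{eq:slow}
\end{align}
with $X_k\in\R^{d_x}$ and $Y_k\in\R^{d_y}$.

\begin{assumption}[Stability and noise]\label{ass:stability}
There are $\mu,b>0$ with $b\beta>1/2$ such that, for all $k$,
\[
  \norm{I-\alpha_kA}\le1-\mu\alpha_k,\qquad \norm{I-\beta_kB}\le1-b\beta_k .
\]
The offset $k_0\ge2$ is large enough that $\alpha_k\le1/2$ and $b\beta_k\le1/2$. The pairs $(\xi_k,\zeta_k)$ are i.i.d.\ and centered, with finite fourth moments. The initial conditions are deterministic.
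\end{assumption}

\begin{assumption}[Remainder size and feedback gain]\label{ass:remainder}
The map $R$ is Lipschitz. There are $L>0$ and $\kappa\ge0$ such that, for all $x,y,y'$,
\[
  \norm{R(x,y)}\le L\norm{x}^{p},\qquad
  \norm{R(x,y)-R(x,y')}\le\kappa\norm{y-y'}.
\]
\end{assumption}

The rescaled errors are
\[
  Z_k=X_k/\sqrt{\alpha_k},\qquad U_k=Y_k/\sigma_k,\qquad\text{where }\ \sigma_k=\alpha_k^{p/2}\asymp\bar k^{-s/2}.
\]
Let $\Sigma$ be the covariance of $\xi_1$. Let $\pi$ be the centered Gaussian law whose covariance $S$ solves $AS+SA^\top=\Sigma$. Three constants recur:
\begin{equation}\label{eq:constants}
  q=\beta(b-\kappa),\qquad
  \kappa_*=b-\frac{s}{2\beta}>0,\qquad
  r_*=\frac{L}{\kappa_*}\int\norm z^p\,\pi(dz).
\end{equation}
Note that $\kappa>\kappa_*$ exactly when $2q<s$.

All our examples use the \emph{Gaussian setting}: $B=bI$, $H=0$, $X_0=0$, $Y_0=0$, and the $\xi_k$ and $\zeta_k$ are independent standard Gaussian vectors. The matrix $A$ is arbitrary, subject to Assumption~\ref{ass:stability}. The examples are built from the $2$-Lipschitz function
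\[
  \varphi(x)=\min\{\norm x^p,\norm x\}.
\]

\begin{remark}[Relation to earlier assumptions]\label{rem:relation}
Theorem~4.2 of \cite{sa} gives $\E\norm{Y_k}^2\le C(\bar k^{-1}+\bar k^{-s})$ when $R(X_k,Y_k)$ in \eqref{eq:slow} is replaced by any adapted input of $L^2$ norm $O(\bar k^{-s/2})$. Our input has this size, because $\E\norm{X_k}^{2p}\le C\alpha_k^p$ by Theorem~3.1 of \cite{sa}. Hence, for every $\kappa$,
\begin{equation}\label{eq:mse}
  \E\norm{Y_k}^2\le C\bar k^{-s}.
\end{equation}
Since $R(0,y)=0$, the reduced slow drift is exactly $-By$. With $A=I$ and $b=1$, all examples below also satisfy the contraction, Lipschitz, and noise assumptions of \cite{chandak}.
\end{remark}

\section{Main results}

\begin{theorem}[Gain-dependent variance bound]\label{thm:variance}
Under Assumptions~\ref{ass:stability} and~\ref{ass:remainder}, there is a constant $C$ such that, for all $k$,
\[
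  \Var(Y_k)\le C
  \begin{cases}
    \bar k^{-1}, & 2q>1,\\
    \bar k^{-1}\log\bar k, & 2q=1,\\
    \bar k^{-2q}, & s<2q<1,\\
    \bar k^{-s}, & 2q\le s.
  \end{cases}
\]
\end{theorem}

Appendix~\ref{app:variance} contains the proof. For small gain, the theorem confirms the usual picture: everything above the $k^{-1}$ noise floor is bias. A single family of examples shows that the other exponents occur.

\begin{theorem}[Matching lower bound with zero bias]\label{thm:clip}
In the Gaussian setting, with any $d_y\ge1$, let
\[
  R(x,y)=\Pi_{L\varphi(x)}(\kappa y).
\]
Then Assumption~\ref{ass:remainder} holds and $\E Y_k=0$ for all $k$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\kappa<\kappa_*$, then $\Var(Y_k)\ge c(\bar k^{-1}+\bar k^{-2q})$ for some $c>0$ and all large $k$.
\item If $\kappa>\kappa_*$, then $U_k\to r_0\Theta$ almost surely. Here $\Theta$ is uniform on the unit sphere of $\R^{d_y}$, and $r_0=r_0(\kappa,L)$ is the unique positive solution of
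\begin{equation}\label{eq:r0}
  \kappa_*r=\int\min\{\kappa r,\,L\norm z^p\}\,\pi(dz).
\end{equation}
In particular, $\Var(Y_k)\ge c\bar k^{-s}$ for all large $k$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:clip} for the proof.

\begin{corollary}[Variance exponent]
For fixed $a,\rho,b,\beta,\kappa$, the supremum of the exponents $e$ such that $\Var(Y_k)=O(k^{-e})$ on every instance is
\[
  \min\big\{1,\max\{s,\,2\beta(b-\kappa)\}\big\}.
\]
\end{corollary}

This follows from the two theorems. At $\kappa=\kappa_*$, use that an instance with smaller gain belongs to the class.

\subsection{Limit laws in the slow phase}

We turn to the behavior of $U_k$ itself. It is subject to two constraints.

\begin{theorem}[Constraints on the limit]\label{thm:rigid}
Let Assumptions~\ref{ass:stability} and~\ref{ass:remainder} hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For every $\kappa$, almost surely $\limsup_k\norm{U_k}\le r_*$.
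\item If $\kappa\le\kappa_*$, every subsequential limit law of $U_k$ is a point mass.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:variance} proves both parts. Our main result is a converse. Write $U_k^{(d)}$ for the first $d$ coordinates of $U_k$.

\begin{theorem}[Universality above the critical gain]\label{thm:universal}
Consider the Gaussian setting with $d_y=d+2$, and fix $L>0$. For every $\kappa>\kappa_*$ there is $r(\kappa)>0$, with $r(\kappa)\to r_*$ as $\kappa\to\infty$, such that the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{(Every law.)} Let $\nu$ be a Borel probability measure on the closed ball of radius $r(\kappa)$ in $\R^d$. There is a remainder satisfying Assumption~\ref{ass:remainder} with constants $L,\kappa$ for which $U_k^{(d)}$ converges almost surely to a random vector with law $\nu$.
\item \emph{(Every flow.)} Let $f$ be a $C^2$ vector field with compact support in the open unit ball of $\R^d$, and let $\phi_t$ be its flow. There are a remainder satisfying Assumption~\ref{ass:remainder} with constants $L,\kappa$, a constant $c>0$, and a random vector $\Xi$ such that
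\[
  U_k^{(d)}-r(\kappa)\,\phi_{c\log k}(\Xi)\longrightarrow0\qquad\text{almost surely}.
\]
Moreover, $\Prob(\Xi\in E)>0$ for every Borel subset $E$ of the unit ball with positive Lebesgue measure.
\end{enumerate}
\end{theorem}

The construction is in Appendix~\ref{app:universal}. Together, Theorems~\ref{thm:rigid} and~\ref{thm:universal} show that a non-degenerate limit is possible exactly when $\kappa>\kappa_*$. They also show that the radius $r_*$ is exact. Every limit law lives on the closed ball of that radius, and every law with compact support in the open ball occurs as a limit of $U_k^{(d)}$ for some gain.

\begin{remark}[Chaos]
Suppose the flow has a physical measure, that is, an invariant measure describing the time averages for a set of initial points of positive Lebesgue measure. By part (ii), with positive probability the logarithmic time averages of $U_k^{(d)}/r(\kappa)$ converge to that measure. The classical Lorenz equations have such a measure on their strange attractor \cite{tucker}. They fit part (ii) after rescaling and cutting off outside a trapping region.
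\end{remark}

\begin{remark}[Consequences for debiasing]
If a correction $c_k$ is deterministic, or is computed from independent runs, then $\E\norm{Y_k-c_k}^2\ge\Var(Y_k)$. For $\kappa>\kappa_*$, no such correction improves the worst-case rate $k^{-s}$. Likewise, in the scalar case of Theorem~\ref{thm:clip}(ii), no deterministic centering and scaling produce a non-degenerate Gaussian limit. None of this contradicts a theorem of \cite{sa}. The input $R(X_k,Y_k)$ is still predictable in the martingale sense, and the tracker proposed there observes the remainder along the same run.
\end{remark}

\section{Transfer to nonlinear TTSA}\label{sec:transfer}

We now return to \eqref{eq:general}. Both drifts may be nonsmooth, and each may depend on both iterates.

\begin{assumption}[Contractive recursion]\label{ass:general}
The maps $h$ and $g$ are Lipschitz and vanish at the origin, and
\[
  \ip{x-x'}{h(x,y)-h(x',y)}\le-\mu\norm{x-x'}^2
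\]
for some $\mu>0$. Let $\lambda(y)$ be the zero of $h(\cdot,y)$, and let $G(y)=g(\lambda(y),y)$. For some $b>1/(2\beta)$, some matrix $K$, and some $L$,
\begin{equation}\label{eq:general-remainder}
  \ip{y}{G(y)}\le-b\norm y^2,\qquad
  \norm{g(x,y)+Kh(x,y)-G(y)}\le L\norm{x-\lambda(y)}^p.
\end{equation}
The offset, noise, and initial conditions are as in Assumption~\ref{ass:stability}.
\end{assumption}

\begin{assumption}[Tangent drifts]\label{ass:tangent}
The following limits exist locally uniformly:
\[
  \hat h(z,u)=\lim_{\eps\downarrow0}\frac{h(\eps z,\eps^pu)}{\eps},\qquad
  \hat g(z,u)=\lim_{\eps\downarrow0}\frac{(g+Kh)(\eps z,\eps^pu)}{\eps^{p}}.
\]
\end{assumption}

The maps $\lambda$ and $G$ are Lipschitz. The normal form satisfies Assumption~\ref{ass:general} with $\lambda=0$ and $K=HA^{-1}$. When $\rho=0$, the second bound in \eqref{eq:general-remainder} is automatic with $K=0$. Assumption~\ref{ass:tangent} then asks only for one-sided directional derivatives at the equilibrium. This covers all piecewise smooth drifts in the contractive class of \cite{chandak}.

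For fixed $u$, the diffusion $dZ_t=\hat h(Z_t,u)\,dt+\Sigma^{1/2}d\mathsf B_t$ contracts under synchronous coupling. It therefore has a unique invariant law $\pi_u$. Define
\begin{equation}\label{eq:Phi}
  \bar g(u)=\int\hat g(z,u)\,\pi_u(dz),\qquad
  \Phi(u)=\frac{s}{2\beta}u+\bar g(u).
\end{equation}

\begin{theorem}[Scaling limit of the slow phase]\label{thm:ode}
Under Assumption~\ref{ass:general}, the sequence $U_k=y_k/\sigma_k$ is almost surely bounded. If Assumption~\ref{ass:tangent} also holds, then $\Phi$ is Lipschitz. Its flow $\phi^\Phi_t$ satisfies, almost surely and for every $T>1$,
\[
  \lim_{n\to\infty}\ \max_{n\le k\le Tn}\big\lVert U_k-\phi^\Phi_{\beta\log(k/n)}(U_n)\big\rVert=0.
\]
\end{theorem}

The next corollary identifies a class in which the bias picture is correct. It includes gradient descent--ascent for strongly convex--strongly concave functions with Lipschitz, piecewise smooth gradients.

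\begin{corollary}[Monotone problems]\label{cor:monotone}
Let Assumptions~\ref{ass:general} and~\ref{ass:tangent} hold with $\rho=0$ and $K=0$. Suppose that, for all $x,x',y,y'$,
\[
  \ip{x-x'}{h(x,y)-h(x',y')}+\ip{y-y'}{g(x,y)-g(x',y')}\le-b\norm{y-y'}^2.
\]
Then $\Phi$ has a unique zero $u^*$, and $y_k/\sqrt{\alpha_k}\to u^*$ almost surely.
\end{corollary}

Both results are proved in Appendix~\ref{app:ode}.

\section{Proof ideas}

\paragraph{Averaging in logarithmic time.}
The rescaled fast error relaxes in about $k^a$ steps, while $U_k$ needs about $k$ steps to move. So $U_k$ sees its drift averaged against $\pi_u$. The scale $\sigma_k$ shrinks, which adds the outward drift $su/(2\beta)$. The net linear contraction is therefore $\kappa_*$.

\paragraph{Below the critical gain.}
A change in the noise at time $j$ moves $Y_k$ by order $\beta_j(j/k)^q$ at most. The Efron--Stein inequality sums these effects. At $\kappa=\kappa_*$ this estimate is not enough. There we use that the remainder is too small to separate two runs whenever the fast iterate passes near zero.

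\paragraph{Above the critical gain.}
For the clipped remainder, the averaged equation repels from the origin and attracts to a sphere. Two runs that share their later noise cannot both have $U_k\to0$, so this event has probability zero. The angular noise has variance of order $k^{s-2}$ per step. This is summable in the slow phase, so the angle converges.

\paragraph{Universality.}
Let $w_k$ be the planar clipped recursion. We drive the other coordinates $v_k$ with the same scalar factor that sustains $\norm{w_k}$. The linear contraction then cancels from the ratio $v_k/\norm{w_k}$, and we are free to prescribe its drift. For a given law, we steer the ratio toward a function of the limiting angle of $w_k$. That function may be only measurable, so we smooth it over a window of width $1/\log k$ and apply it with strength $1/\log k$. This keeps the remainder Lipschitz, and the steering succeeds because $\sum1/(k\log k)=\infty$. For a given flow, we run it slowly enough that the noise decays faster than nearby orbits separate.

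\section{Conclusion and Discussion}

The size of the remainder determines the mean-square rate, and its dependence on the slow iterate determines what kind of error attains that rate. Up to the gain $\kappa_*$, the leading error is deterministic. Beyond it, the standard assumptions give the radius $r_*$ but no restriction on the shape of the limit. Limit theorems and debiasing methods for the slow phase therefore need further structure, such as small gain or joint monotonicity.

We have assumed additive i.i.d.\ noise and have not treated the borderline $s=1$. The universal examples are constructed for the purpose and are not continuously differentiable. We do not know which laws occur without the two auxiliary coordinates.

\appendix

\section{Deterministic estimates}

Constants $C$ do not depend on time indices. In almost sure statements they may depend on the sample path. We often use
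\[
  \frac{\alpha_k}{\alpha_{k+1}}=1+O(k^{-1})=1+o(\alpha_k),\qquad
  \frac{\sigma_k}{\sigma_{k+1}}=1+\frac{s}{2\beta}\beta_k+O(\beta_k^2).
\]

\begin{lemma}[Summation by parts]\label{lem:sums}
Let $(c_j)$ be a sequence of vectors.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\sum_jj^\gamma c_j$ converges for some $\gamma>0$, then $\sum_{j\ge k}c_j=o(k^{-\gamma})$.
\item If $k^{-1}\sum_{j<k}c_j\to c$, then for all $e>0$ and $T>1$,
\[
  \sum_{j<k}\beta_j\Big(\frac{\bar j}{\bar k}\Big)^{e}c_j\to\frac{\beta c}{e},\qquad
  \frac1{\log k}\sum_{j<k}\beta_jc_j\to\beta c,\qquad
  \max_{n\le k\le Tn}\Big\lVert\sum_{j=n}^{k-1}\beta_j(c_j-c)\Big\rVert\to0 .
\]
If the Ces\`aro means are only bounded, the first of these sums is bounded.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), sum by parts against the tails of the convergent series. For (ii), the claims hold for constant sequences. Subtract $c$ and sum by parts against $\sum_{i<j}(c_i-c)=o(j)$. For bounded means, the partial sums are $O(j)$.
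\end{proof}

By part (i) and the $L^2$ martingale convergence theorem, almost surely
\begin{equation}\label{eq:noise-tails}
  \Big\lVert\sum_{j\ge k}\beta_j\xi_{j+1}\Big\rVert+\Big\lVert\sum_{j\ge k}\beta_j\zeta_{j+1}\Big\rVert=o(k^{-\gamma})
  \qquad\text{for every }\gamma<1/2.
\end{equation}

Call a nonnegative sequence $(E_k)$ \emph{tame} if $\sum_{j<k}E_j^2=O(k)$ and $E_k=O(k^{(1-a)/3})$.

\begin{lemma}[Fast filtering]\label{lem:filter}
Let $c>0$, and let nonnegative sequences satisfy $D_{k+1}\le(1-c\alpha_k)D_k+\alpha_kE_k$ for all large $k$. Then, for all large $n$ and all $k>n$,
\begin{equation}\label{eq:filter}
  \sum_{j=n}^{k-1}D_j^2\le\frac{2D_n^2}{c\alpha_n}+\frac4{c^2}\sum_{j=n}^{k-1}E_j^2 .
\end{equation}
If $E_k=O(k^{(1-a)/3})$, the same bound holds for $D_k$. In particular, $D$ is tame if $E$ is.
\end{lemma}

\begin{proof}
By convexity, $D_{k+1}^2\le(1-c\alpha_k)D_k^2+\alpha_kE_k^2/c$. For large $k$, division by $\alpha_{k+1}$ gives
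\[
  \frac{D_{k+1}^2}{\alpha_{k+1}}\le\frac{D_k^2}{\alpha_k}-\frac c2D_k^2+\frac2cE_k^2 .
\]
Summing yields \eqref{eq:filter}. The pointwise bound follows by induction, since $k^{(1-a)/3}$ is increasing.
\end{proof}

\section{Averaging the fast iterate}

We use the Efron--Stein inequality \cite{steele}. If $F$ is a square-integrable function of independent variables, and $F^{(j)}$ is obtained by resampling the $j$th variable, then $\Var(F)\le\frac12\sum_j\E\norm{F-F^{(j)}}^2$.

The next lemma is an ergodic theorem of the type found in \cite{pelletier,lp}. We prove the form we need.

\begin{lemma}[Ergodic averages]\label{lem:ergodic}
Let $f$ be Lipschitz, with $\ip{z-z'}{f(z)-f(z')}\le-\mu\norm{z-z'}^2$. From a deterministic initial point, define
\[
  X^f_{k+1}=X^f_k+\alpha_k\big(\sqrt{\alpha_k}\,f(Z_k^f)+\xi_{k+1}\big),\qquad Z^f_k=X^f_k/\sqrt{\alpha_k}.
\]
Let $\pi^f$ be the invariant law of $dZ_t=f(Z_t)\,dt+\Sigma^{1/2}d\mathsf B_t$. Then $Z_k^f$ converges in law to $\pi^f$. Almost surely, $\norm{Z_k^f}$ is tame and
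\[
  \frac1k\sum_{j<k}\psi(Z_j^f)\to\int\psi\,d\pi^f
\]
for every continuous $\psi$ of at most quadratic growth.
\end{lemma}

\begin{proof}
\emph{Size.} Define
\begin{equation}\label{eq:W}
  W_{k+1}=(1-\alpha_k)W_k+\alpha_k\xi_{k+1},\qquad W_0=0 .
\end{equation}
Burkholder's inequality gives $\E\norm{W_k}^4\le C\alpha_k^2$. Consider the block of times with $\sum_{j<k}\alpha_j\in[i,i+1)$. On it, $k^{1-a}\asymp i$, and both $\alpha_k$ and $\prod_{j<k}(1-\alpha_j)$ vary by bounded factors. Since $W_k/\prod_{j<k}(1-\alpha_j)$ is a martingale, Doob's inequality bounds the fourth moment of the block maximum of $\norm{W_k}/\sqrt{\alpha_k}$, uniformly in $i$. As $\sum_i i^{-4/3}<\infty$, the Borel--Cantelli lemma gives $\norm{W_k}/\sqrt{\alpha_k}=O(k^{(1-a)/3})$.

For large $k$, the difference $D_k=\norm{X_k^f-W_k}/\sqrt{\alpha_k}$ satisfies
\[
  D_{k+1}\le(1-\mu\alpha_k/2)D_k+C\alpha_k\big(1+\norm{W_k}/\sqrt{\alpha_k}\big).
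\]
Minkowski's inequality gives $\sup_k\E\norm{Z_k^f}^4<\infty$, and Lemma~\ref{lem:filter} gives $\norm{Z_k^f}=O(k^{(1-a)/3})$ almost surely.

\emph{Convergence in law.} Fix $T>0$ and choose $n=n(k)$ with $\sum_{j=n}^{k-1}\alpha_j\to T$, so that $n/k\to1$. Restart the recursion from zero at time $n$. By Donsker's theorem and Gronwall's inequality, its rescaled value at time $k$ converges in law to the diffusion at time $T$, started from zero. By contraction, the restarted value is within $Ce^{-\mu T/2}$ of $Z_k^f$ in $L^2$. Letting $T\to\infty$ proves the claim.

\emph{Averages.} Let $\psi\ge0$ be bounded and Lipschitz, or let $\psi=\norm\cdot^2$. Then $\E\psi(Z_k^f)\to\int\psi\,d\pi^f$. Resampling $\xi_{j+1}$ changes $Z_i^f$, for $j<i\le k$, by at most
\[
  C\sqrt{\alpha_j}\,\norm{\xi_{j+1}-\xi'_{j+1}}\,e^{-\mu\alpha_k(i-j)/2}.
\]
By the fourth-moment bounds, it changes $\sum_{i<k}\psi(Z_i^f)$ by at most $C\sqrt{\alpha_j}/\alpha_k$ in $L^2$. By Efron--Stein, the variance of the average is at most
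\[
  Ck^{-2}\alpha_k^{-2}\sum_{j<k}\alpha_j\le Ck^{a-1}.
\]
The averages thus converge almost surely along $k=\lceil\theta^i\rceil$, for every rational $\theta>1$. Since $\psi\ge0$, they converge along all $k$. Apply this to $\norm\cdot^2$ and to a countable convergence-determining family. The empirical measures then converge weakly, together with their second moments. This proves the remaining claims.
\end{proof}

The choice $f(z)=-Az$ gives the recursion \eqref{eq:fast} and $\pi^f=\pi$. The choice $f(z)=-z$ gives \eqref{eq:W}.

\section{Proof of the scaling limit}\label{app:ode}

\begin{proof}[Proof of Theorem~\ref{thm:ode}]
The argument is pathwise. Put $Z_k=x_k/\sqrt{\alpha_k}$ and $J_k=\norm{x_k-\lambda(y_k)}/\sqrt{\alpha_k}$.

\paragraph{The fast error is tame.}
Let $\omega_k=\sum_{j\ge k}\beta_j\zeta_{j+1}$, $\tilde y_k=y_k+\omega_k$, and $\tilde x_k=x_k-W_k$. Then
\[
  \tilde x_{k+1}=\tilde x_k+\alpha_k\big(h(x_k,y_k)+W_k\big),\qquad
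  \tilde y_{k+1}=\tilde y_k+\beta_kg(x_k,y_k).
\]
Define
\[
  P_k=\frac{\norm{\tilde x_k-\lambda(\tilde y_k)}}{\sqrt{\alpha_k}},\qquad
  Q_k=\frac{\norm{\tilde y_k}}{\sqrt{\alpha_k}},\qquad
  E_k=\frac{\norm{W_k}+\norm{\omega_k}}{\sqrt{\alpha_k}}.
\]
The sequence $E$ is tame, by Lemma~\ref{lem:ergodic} and \eqref{eq:noise-tails}. Fix $0<c<b-a/(2\beta)$. Compare $h(x_k,y_k)$ with $h(\tilde x_k,\tilde y_k)$, and $g(x_k,y_k)$ with $G(\tilde y_k)$. Also use
\[
  \norm{\lambda(\tilde y_{k+1})-\lambda(\tilde y_k)}\le C\beta_k\sqrt{\alpha_k}\,(P_k+Q_k+E_k).
\]
For large $k$, this gives
\begin{align*}
  P_{k+1}&\le(1-\mu\alpha_k/2)P_k+C_0\alpha_kE_k+C_0\beta_kQ_k,\\
  Q_{k+1}&\le(1-c\beta_k)Q_k+C_0\beta_k(P_k+E_k).
\end{align*}
Set $S_k=Q_k+(4C_0/\mu)(\beta_k/\alpha_k)P_k$. Since $\beta_k/\alpha_k$ decreases to zero, for large $k$
\[
  S_{k+1}\le(1-c\beta_k/2)S_k+C\beta_kE_k .
\]
By Lemma~\ref{lem:sums}(ii), $S$ is bounded, and hence so is $Q$. By Lemma~\ref{lem:filter}, $P$ is tame. Therefore $\norm{Z_k}$ and $J_k$ are tame.

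\paragraph{The rescaled slow error is bounded.}
Tameness gives $\sup_{j\ge k}\norm{x_j}=O(k^{-a/2+(1-a)/3})$, so
\begin{equation}\label{eq:boundary}
  \frac{\beta_k}{\alpha_k}\sup_{j\ge k}\norm{x_j}=o(k^{-1/2}).
\end{equation}
As in the Abel transform of \cite{sa}, write
\[
  \beta_jh(x_j,y_j)=\frac{\beta_j}{\alpha_j}(x_{j+1}-x_j)-\beta_j\xi_{j+1}.
\]
Summation by parts, \eqref{eq:boundary}, and \eqref{eq:noise-tails} show that
\[
  \omega_k'=\sum_{j\ge k}\beta_j\big(\zeta_{j+1}-Kh(x_j,y_j)\big)
\]
converges and is $o(\sigma_k)$. Put $U_k'=(y_k+\omega_k')/\sigma_k=U_k+o(1)$. Then
\begin{equation}\label{eq:Uprime}
  U'_{k+1}=\frac{\sigma_k}{\sigma_{k+1}}\big(U_k'+\beta_kg_k(Z_k,U_k)\big),\qquad
  g_k(z,u)=\frac{(g+Kh)(\sqrt{\alpha_k}z,\sigma_ku)}{\sigma_k}.
\end{equation}
By \eqref{eq:general-remainder},
\begin{equation}\label{eq:radius}
  \norm{U'_{k+1}}\le\big(1-\kappa_*\beta_k+C\beta_k^2\big)\norm{U_k'}+(1+o(1))\,\beta_k\big(LJ_k^p+o(1)\big).
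\end{equation}
The Ces\`aro means of $J_k^p$ are bounded. By Lemma~\ref{lem:sums}(ii), $U_k$ stays in some ball $\mathcal K$.

\paragraph{The averaged drift.}
Now let Assumption~\ref{ass:tangent} hold. The map $\hat h$ is Lipschitz and inherits the monotonicity of $h$. Synchronous coupling shows that $u\mapsto\pi_u$ is Lipschitz for the Wasserstein distance $\mathcal W_2$. If $\rho=0$, then $\hat g$ is Lipschitz. If $\rho>0$, then $\hat h$ does not depend on $u$, and $\hat g$ is Lipschitz in $u$. In both cases $\Phi$ is Lipschitz.

The maps $g_k$ and $\hat g$ are continuous and bounded by $C(1+\norm z^p+\norm u^p)$. Since $p<2$ and $\norm{Z_k}$ is tame, locally uniform convergence gives
\begin{equation}\label{eq:replace}
  \frac1k\sum_{j<k}\norm{g_j(Z_j,U_j)-\hat g(Z_j,U_j)}\to0 .
\end{equation}

\paragraph{Averaging on short blocks.}
Fix $\theta\in(0,1)$, and consider blocks $[n,n')$ with $n\to\infty$ and $n'/n\to1+\theta$. By \eqref{eq:Uprime} and H\"older's inequality,
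\[
  \max_{n\le j<n'}\norm{U_j-U_n}\le\frac Cn\sum_{j=n}^{n'-1}(1+\norm{Z_j}^p)+o(1)\le C\theta^{1-p/2}+o(1).
\]
Take a finite $\theta$-net of $\mathcal K$ consisting of rational points. For each block, choose a net point $u$ within $\theta$ of $U_n$. Let $Z^u$ be the process of Lemma~\ref{lem:ergodic} with $f=\hat h(\cdot,u)$, driven by the same noise. Almost surely, that lemma holds for all rational $u$ at once.

The maps $h_j(z,u)=\alpha_j^{-1/2}h(\sqrt{\alpha_j}z,\sigma_ju)$ are uniformly Lipschitz and have the same monotonicity as $h$. So, for large $j$, the difference $D_j=\norm{Z_j-Z_j^u}$ satisfies
\[
  D_{j+1}\le(1-\mu\alpha_j/2)D_j+C\alpha_j\big(\norm{U_j-u}+\norm{h_j(Z_j^u,u)-\hat h(Z_j^u,u)}\big).
\]
The last norm is at most $C(1+\norm{Z_j^u})$, and $h_j\to\hat h$ locally uniformly. By Lemma~\ref{lem:ergodic}, its Ces\`aro mean square tends to zero. Tameness gives $D_n^2/\alpha_n=o(n)$. Hence \eqref{eq:filter} yields
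\[
  \frac1{n'-n}\sum_{j=n}^{n'-1}D_j^2\le C\theta^{2-p}+o(1).
\]
By Lemma~\ref{lem:ergodic} again, the empirical law of $(Z_j,U_j)$ on the block is within $\mathcal W_2$-distance $C\theta^{1-p/2}+o(1)$ of $\pi_u\otimes\delta_u$.

The functional $m\mapsto\int(\hat g(z,u)-\bar g(u))\,m(dz,du)$ is $\mathcal W_2$-continuous. It vanishes on the compact set $\{\pi_u\otimes\delta_u:\operatorname{dist}(u,\mathcal K)\le1\}$. So the block averages of $\hat g(Z_j,U_j)-\bar g(U_j)$ are eventually bounded by a quantity that tends to zero with $\theta$. Partition $[0,k)$ backward into such blocks and let $\theta\to0$. Together with \eqref{eq:replace}, this shows that $g_j(Z_j,U_j)-\bar g(U_j)$ has Ces\`aro limit zero.

By \eqref{eq:Uprime} and Lemma~\ref{lem:sums}(ii), uniformly for $n\le k\le Tn$,
\[
  U_k=U_n+\sum_{j=n}^{k-1}\beta_j\Phi(U_j)+o(1).
\]
Since $\sum_{j=n}^{k-1}\beta_j=\beta\log(k/n)+o(1)$, Gronwall's inequality completes the proof.
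\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:monotone}]
The monotonicity inequality passes to $(\hat h,\hat g)$. Let $Z,Z'$ be the jointly stationary diffusions with parameters $u,u'$, driven by one two-sided Brownian motion. The noise cancels in their difference, so
\[
  0=\frac{d}{dt}\E\norm{Z_t-Z_t'}^2=2\,\E\ip{Z_t-Z_t'}{\hat h(Z_t,u)-\hat h(Z_t',u')}.
\]
Taking expectations in the monotonicity inequality gives
\[
  \ip{u-u'}{\Phi(u)-\Phi(u')}\le-\kappa_*\norm{u-u'}^2 .
\]
So $\Phi$ has a unique zero $u^*$, and its flow contracts at rate $\kappa_*$. Theorem~\ref{thm:ode} with $n=\lceil k/2\rceil$ gives
\[
  \limsup_k\norm{U_k-u^*}\le2^{-\beta\kappa_*}\limsup_k\norm{U_k-u^*}.
\]
Both sides are finite, so they vanish.
\end{proof}

\section{Proofs of the variance bound and the constraints}\label{app:variance}

\begin{proof}[Proof of Theorem~\ref{thm:variance}]
The case $2q\le s$ follows from \eqref{eq:mse}. Let $2q>s$. Resample $(\xi_{j+1},\zeta_{j+1})$, and denote the resulting run by $(X',Y')$. For $i>j$,
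\begin{align*}
  \norm{X_{i+1}-X'_{i+1}}&\le(1-\mu\alpha_i)\norm{X_i-X_i'},\\
  \norm{Y_{i+1}-Y'_{i+1}}&\le(1-q/\bar i)\norm{Y_i-Y_i'}+C_0\beta_i\norm{X_i-X_i'}.
\end{align*}
Put $S_i=\norm{Y_i-Y_i'}+(2C_0/\mu)(\beta_i/\alpha_i)\norm{X_i-X_i'}$. Then
\[
  S_{i+1}\le\max\{1-q/\bar i,\ 1-\mu\alpha_i/2\}\,S_i ,
\]
and the maximum equals $1-q/\bar i$ for all large $i$. Since $\E S_{j+1}^2\le C\beta_j^2$,
\begin{equation}\label{eq:influence}
  \E\norm{Y_k-Y_k'}^2\le C\beta_j^2(\bar j/\bar k)^{2q}.
\end{equation}
By Efron--Stein, $\Var(Y_k)\le C\bar k^{-2q}\sum_{j<k}\bar j^{\,2q-2}$. This gives the first three cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
(i) In the normal form, $J_k=\norm{Z_k}$. By Lemma~\ref{lem:ergodic}, $J_k^p$ has Ces\`aro limit $\int\norm z^p\,d\pi$. Unroll \eqref{eq:radius} and apply Lemma~\ref{lem:sums}(ii) with $e=\beta\kappa_*$.

(ii) We may take $\kappa=\kappa_*$, since Assumption~\ref{ass:remainder} remains true when $\kappa$ increases. Fix $\eps>0$. The law $\pi$ charges every neighborhood of zero, so we can choose $T$ with
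\begin{equation}\label{eq:Tchoice}
  \beta\log T\int\big(\kappa\eps-2L\norm z^p\big)_+\,\pi(dz)>r_* .
\end{equation}
Let $n=\lfloor k/T\rfloor$. Let $(X',Y')$ start from zero at time $n$ and use the same noise afterward. The estimate \eqref{eq:influence} applies to this run and gives $\Var(Y_k')\le C\sum_{j\ge n}\beta_j^2=o(\sigma_k^2)$.

Put $D_j=\norm{Y_j-Y_j'}/\sigma_j$. We have
\[
  \norm{R(X_j,Y_j)-R(X_j,Y_j')}\le\sigma_j\min\{\kappa D_j,\,2L\norm{Z_j}^p\}
\]
and $1-(b-\kappa)\beta_j=1-s/(2\bar j)\le\sigma_{j+1}/\sigma_j\le1$. Therefore
\[
  D_{j+1}\le D_j-\beta_j\big(\kappa D_j-2L\norm{Z_j}^p\big)_++C\beta_j\norm{X_j-X_j'}/\sigma_j .
\]
Over $n\le j<k$, the last terms sum to at most $C\beta_n\norm{X_n}/(\alpha_n\sigma_n)$. This is $o(1)$ by \eqref{eq:boundary}. By part (i), $D_n\le r_*+o(1)$.

Suppose $D_j>\eps$ throughout $[n,k)$. Then Lemmas~\ref{lem:ergodic} and~\ref{lem:sums}(ii), with \eqref{eq:Tchoice}, give $D_k<0$ once $k$ is large, which is impossible. So $D_j\le\eps$ for some $j$, and hence $D_k\le\eps+o(1)$ almost surely.

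With probability tending to one, $U_k$ is therefore within $2\eps$ of the deterministic point $\E Y_k'/\sigma_k$. The support of any limit law has diameter at most $4\eps$, and $\eps$ was arbitrary.
\end{proof}

\section{Proof of the lower bound}\label{app:clip}

\begin{proof}[Proof of Theorem~\ref{thm:clip}]
The projection $\Pi_t(y)$ is $1$-Lipschitz in $t$ and in $y$, so Assumption~\ref{ass:remainder} holds. Applying a fixed orthogonal map to every $\zeta_k$ applies the same map to every $Y_k$. The law of the slow path is thus orthogonally invariant, and $\E Y_k=0$.

Call a run \emph{unclipped} at time $k$ if $\kappa\norm{Y_k}\le L\varphi(X_k)$. Let $Y,Y'$ be two runs whose noises differ only in $\zeta_1$. Let $I_k$ be the indicator that both are unclipped at time $k$. Projections are monotone maps, so for $k\ge1$
\begin{equation}\label{eq:expansion}
  \norm{Y_{k+1}-Y'_{k+1}}\ge(1-b\beta_k+\kappa\beta_kI_k)\norm{Y_k-Y_k'}.
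\end{equation}

\paragraph{Part (i).}
Since $R(x,y)$ is a nonnegative multiple of $y$,
\[
  \E\norm{Y_{k+1}}^2\ge(1-b\beta_k)^2\,\E\norm{Y_k}^2+\beta_k^2 .
\]
Unrolling over $[k/2,k]$ gives $\Var(Y_k)\ge c\bar k^{-1}$. It remains to treat $s<2q<1$.

Let $Y'$ use $-\zeta_1$ in place of $\zeta_1$, so that $(X,Y')$ has the law of $(X,Y)$. The Gaussian vectors $Z_k$ have a non-degenerate limit law, and $\E\norm{Y_k}^2\le Ck^{-2q}$ by Theorem~\ref{thm:variance}. For a small $\eps>0$,
\[
  \Prob(I_k=0)\le\Prob(\norm{Z_k}\le k^{-\eps})+2\,\Prob\big(\kappa\norm{Y_k}>Lk^{-p\eps}\sigma_k\big)
  \le Ck^{-\eps}+Ck^{s+2p\eps-2q},
\]
and both exponents are negative. Hence $\sum_k\beta_k(1-I_k)<\infty$ almost surely. By \eqref{eq:expansion}, $\liminf_kk^q\norm{Y_k-Y_k'}>0$ almost surely. Now use Fatou's lemma and $\E\norm{Y_k-Y_k'}^2\le4\Var(Y_k)$.

\paragraph{Part (ii): the modulus.}
Let $\psi(r)$ be the right side of \eqref{eq:r0}. On $(0,\infty)$, the ratio $\psi(r)/r$ decreases strictly from $\kappa$ to $0$. So $r_0$ exists and is unique. Assumption~\ref{ass:tangent} holds, with
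\[
  \Phi(u)=-\kappa_*u+\psi(\norm u)\,u/\norm u .
\]
The radial flow $\dot r=\psi(r)-\kappa_*r$ moves monotonically to $r_0$, uniformly on compact subsets of $(0,\infty)$.

Suppose $U_k\not\to0$. Since $U_k$ is bounded, $\norm{U_k}$ visits some compact interval $\mathcal I\subset(0,\infty)$ infinitely often, and we may take $r_0$ in its interior. Given a small $\eps$, choose an integer $T$ such that the radial flow at time $\beta\log T$ maps $\mathcal I$ to within $\eps$ of $r_0$. Start from a late visit $n$, and apply Theorem~\ref{thm:ode} on the successive windows $[T^in,T^{i+1}n]$. This gives $|\norm{U_k}-r_0|\le3\eps$ for all $k\ge Tn$. So, almost surely, $\norm{U_k}$ tends to $0$ or to $r_0$.

To exclude $0$, choose $\eps\in(0,1)$ with $\kappa\,\pi(\norm z>\eps)>\kappa_*$. Fix all noise other than $\zeta_1$, such that the conclusion of Lemma~\ref{lem:ergodic} holds. Suppose two distinct values of $\zeta_1$ give $U_k\to0$ and $U_k'\to0$. For large $k$, we then have $I_k=1$ whenever $\norm{Z_k}>\eps$. By \eqref{eq:expansion} and Lemma~\ref{lem:sums}(ii),
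\[
  \log\norm{U_k-U_k'}\ge\sum_{j<k}\beta_j\big(\kappa\one\{\norm{Z_j}>\eps\}-\kappa_*\big)-C\longrightarrow\infty,
\]
a contradiction. Thus at most one value of $\zeta_1$ gives $U_k\to0$. Since $\zeta_1$ has a density, Fubini's theorem shows that $\norm{U_k}\to r_0$ almost surely. The variance bound follows from Fatou's lemma.

\paragraph{Part (ii): the angle.}
Fix $\gamma=(1-s)/4$. For $k\ge1$, the vector $\widehat Y_k=Y_{k+1}-\beta_k\zeta_{k+1}$ is determined by time $k$. It is a multiple of $Y_k\ne0$, with factor at least $1/2$. Put
\[
  \Theta_k=\frac{Y_k}{\norm{Y_k}},\qquad
  \chi_k=\frac{\norm{\widehat Y_k}}{\norm{Y_{k+1}}},\qquad
  e_k=\frac{\beta_k\zeta_{k+1}}{\norm{\widehat Y_k}}\one\{\norm{U_k}\ge r_0/2\}.
\]
The $e_k$ are martingale differences with $\E\norm{e_k}^2\le Ck^{s-2}$, so $\sum_kk^{2\gamma}\E\norm{e_k}^2<\infty$. Eventually the indicator equals one, and then $\chi_k^{-1}=\norm{\Theta_k+e_k}$ and $\Theta_{k+1}=\chi_k(\Theta_k+e_k)$. Taylor expansion gives
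\[
  \Theta_{k+1}-\Theta_k=e_k-\ip{\Theta_k}{e_k}\Theta_k+O(\norm{e_k}^2),\qquad
  \log\chi_k=-\ip{\Theta_k}{e_k}+O(\norm{e_k}^2).
\]
After multiplication by $k^\gamma$, the linear terms sum to $L^2$-bounded martingales, and the remainders are summable. By Lemma~\ref{lem:sums}(i), almost surely $\Theta_k$ has a limit $\Theta$ and
\begin{equation}\label{eq:angle}
  \Theta_k-\Theta=O(k^{-\gamma}),\qquad
  \Lambda_k\coloneqq\prod_{j\ge k}\chi_j=1+O(k^{-\gamma}).
\end{equation}
By orthogonal invariance, $\Theta$ is uniform.
\end{proof}

\section{Proof of universality}\label{app:universal}

\subsection{The common construction}

Given $\kappa>\kappa_*$, define $\kappa_0>\kappa_*$, $\delta>0$, and $L_0$ by
\[
  \kappa_0=\sqrt{\kappa\kappa_*},\qquad \kappa_0(1+4\delta)=\kappa,\qquad L_0=L/\sqrt{1+\delta^2}.
\]
Set $r(\kappa)=\delta\,r_0(\kappa_0,L_0)$. By \eqref{eq:r0}, $r_0(\kappa_0,L_0)=L_0\,r_0(\kappa_0,1)$, and $r_0(\kappa_0,1)$ increases to $r_*/L$ as $\kappa_0\to\infty$. Also $\delta L_0\to L$ as $\kappa\to\infty$. Hence $r(\kappa)\to r_*$.

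Write $y=(v,w)\in\R^d\times\R^2$, and split $\zeta=(\zeta^v,\zeta^w)$ in the same way. For $w\ne0$, put
\[
  V=\frac{v}{\delta\norm w},\qquad Q(x,w)=\min\{\kappa_0\norm w,\,L_0\varphi(x)\}.
\]
Let $F(v,w)\in\R^d$ be locally Lipschitz on $\{w\ne0\}$, with $\norm F\le1$. Define
\begin{equation}\label{eq:Rdef}
  R(x,v,w)=Q(x,w)\Big(\delta F(v,w),\ \frac{w}{\norm w}\Big),\qquad R(x,v,0)=0 .
\end{equation}
Then $R$ is continuous, it is $2L$-Lipschitz in $x$, and $\norm R\le L\varphi(x)$.

Suppose that, almost everywhere,
\begin{equation}\label{eq:Fbounds}
  \delta\norm w\,\norm{D_vF}\le c_1,\qquad
  \norm w\,\norm{D_wF}\le c_2,\qquad
  \text{where } c_1\ge1,\quad c_1+\delta(1+c_2)\le1+4\delta .
\end{equation}
The Jacobian of $R$ in $(v,w)$ is block triangular. Its diagonal blocks have norms at most $\kappa_0c_1$ and $\kappa_0$, and its off-diagonal block has norm at most $\kappa_0\delta(1+c_2)$. So its norm is at most $\kappa$. Since $R$ is continuous and $\{w=0\}$ has codimension two, Assumption~\ref{ass:remainder} holds.

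The $w$-component of \eqref{eq:Rdef} is $\Pi_{L_0\varphi(x)}(\kappa_0w)$. Thus $w_k$ is the planar recursion of Theorem~\ref{thm:clip}(ii), and it depends only on $(\xi,\zeta^w)$. We use $\gamma$, $\widehat w_k$, $\chi_k$, and $\Lambda_k$ from Appendix~\ref{app:clip} for this recursion. Write $V_k,Q_k,F_k$ for the values of $V,Q,F$ at time $k\ge1$. By Theorems~\ref{thm:clip}(ii) and~\ref{thm:rigid}(i), almost surely $V_k$ is bounded and
\begin{equation}\label{eq:UV}
  U_k^{(d)}-r(\kappa)V_k\to0 .
\end{equation}

\paragraph{The recursion for the ratio.}
We have $\norm{\widehat w_k}=(1-b\beta_k)\norm{w_k}+\beta_kQ_k$. Put $\eta_k=\beta_kQ_k/\norm{\widehat w_k}$, so that $0\le\eta_k<1$ and $\eta_k\le2\kappa_0\beta_k$. Dividing the recursion for $v_k$ by $\delta\norm{w_{k+1}}$ gives the exact identity
\[
  V_{k+1}=\chi_k\big(V_k+\eta_k(F_k-V_k)\big)+\frac{\beta_k\zeta^v_{k+1}}{\delta\norm{w_{k+1}}}.
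\]
Define
\[
  N_k=\sum_{j\ge k}\frac{\Lambda_{j+1}\beta_j\zeta^v_{j+1}}{\delta\norm{w_{j+1}}},\qquad
  \widetilde V_k=\Lambda_kV_k+N_k .
\]
Given $(\xi,\zeta^w)$, the summands are independent and centered, with variances $O(j^{s-2})$. By Lemma~\ref{lem:sums}(i), $N_k=O(k^{-\gamma})$ almost surely. So $\widetilde V_k-V_k=O(k^{-\gamma})$, and
\begin{align}
  \widetilde V_{k+1}&=\widetilde V_k+\eta_k\Lambda_k(F_k-V_k)\label{eq:exact}\\
  &=(1-\eta_k)\widetilde V_k+\eta_kF_k+O(\eta_kk^{-\gamma}).\label{eq:approx}
\end{align}

\paragraph{The clock.}
By definition,
\[
  1-\eta_k=\frac{(1-b\beta_k)\norm{w_k}}{\chi_k\norm{w_{k+1}}}.
\]
Take logarithms and sum. Use \eqref{eq:angle}, the bound $\sum_k\eta_k^2<\infty$, and the convergence of $\norm{w_k}/\sigma_k$ to a positive limit. This shows that
\begin{equation}\label{eq:clock}
  \sum_{j=1}^{k-1}\eta_j-\beta\kappa_*\log k\quad\text{converges almost surely.}
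\end{equation}

\subsection{Every law}

\begin{proof}[Proof of Theorem~\ref{thm:universal}(i)]
Choose a $2\pi$-periodic Borel map $\Gamma$ into the closed unit ball of $\R^d$ such that $r(\kappa)\Gamma(\vartheta)$ has law $\nu$ when $\vartheta$ is uniform on $[0,2\pi)$. Let
\[
  \eps(w)=\frac1{2+\log_+(1/\norm w)},\qquad
  F(v,w)=(1-\eps(w))\,\Pi_1(V)+\frac12\int_{-\eps(w)}^{\eps(w)}\Gamma(\arg w+t)\,dt .
\]
Then $\norm F\le1$, and $c_1=1$ is admissible in \eqref{eq:Fbounds}. The map $F$ depends on $w$ through $V$, through $\arg w$, and through $\eps(w)$. These contribute at most $1$, $1$, and $2\eps(w)^2\le1/2$, respectively, to $\norm w\,\norm{D_wF}$. So \eqref{eq:Fbounds} holds with $c_2=3$.

Let $\eps_k=\eps(w_k)\asymp1/\log k$, and put
\[
  \Gamma_k=\frac1{2\eps_k}\int_{-\eps_k}^{\eps_k}\Gamma(\arg w_k+t)\,dt .
\]
By \eqref{eq:angle}, $\arg w_k=\vartheta+o(\eps_k)$ modulo $2\pi$, where $\vartheta$ is uniform. Almost surely $\vartheta$ is a Lebesgue point of $\Gamma$, and hence $\Gamma_k\to\Gamma(\vartheta)$.

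The map $\Pi_1$ is nonexpansive and fixes $\Gamma(\vartheta)$. Since $F_k=(1-\eps_k)\Pi_1(V_k)+\eps_k\Gamma_k$ and $k^{-\gamma}=o(\eps_k)$, equation \eqref{eq:approx} gives
\[
  \norm{\widetilde V_{k+1}-\Gamma(\vartheta)}\le(1-\eta_k\eps_k)\norm{\widetilde V_k-\Gamma(\vartheta)}+\eta_k\eps_k\cdot o(1).
\]
By \eqref{eq:clock}, the block $2^i\le k<2^{i+1}$ contributes at least a constant times $1/i$ to $\sum_k\eta_k\eps_k$ for large $i$. So this series diverges, and $V_k\to\Gamma(\vartheta)$ almost surely. Now apply \eqref{eq:UV}.
\end{proof}

\subsection{Every flow}

\begin{proof}[Proof of Theorem~\ref{thm:universal}(ii)]
Let $\ell=1+\sup\norm{Df}$, and take
\[
  F(v,w)=\Pi_1(V)+\eps f(V)
\]
with a constant $\eps>0$. The derivative bounds in \eqref{eq:Fbounds} hold with $c_1=c_2=1+\eps\ell$. Choose $\eps$ so small that the last inequality in \eqref{eq:Fbounds} holds, that $\norm F\le1$, and that $c\coloneqq\eps\beta\kappa_*$ satisfies $8\ell c\le\gamma$. The bound $\norm F\le1$ is possible because $f$ has compact support in the open ball.

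By \eqref{eq:clock}, there are times $\tau_k$, depending only on $(\xi,\zeta^w)$, with
\[
  \tau_{k+1}-\tau_k=\eps\eta_k,\qquad \tau_k-c\log k\to0 .
\]

\paragraph{Distance to the ball.}
Let $d_k$ be the distance from $\widetilde V_k$ to the unit ball. By convexity and \eqref{eq:approx}, $d_{k+1}\le(1-\eta_k)d_k+Ck^{-1-\gamma}$. By \eqref{eq:clock}, $\prod_{j=i}^{k-1}(1-\eta_j)\le C(i/k)^{\beta\kappa_*}$. Since $\beta\kappa_*>(1-s)/2>\gamma$, we get $d_k=O(k^{-\gamma})$.

Equation \eqref{eq:exact} reads
\begin{equation}\label{eq:free}
  \widetilde V_{k+1}=S_k(\widetilde V_k)+\eta_k\Lambda_k\big(\Pi_1(V_k)-V_k\big),\qquad
  S_k(z)=z+\eps\eta_k\Lambda_kf\Big(\frac{z-N_k}{\Lambda_k}\Big).
\end{equation}
The second term is $O(k^{-1-\gamma})$, and it vanishes when $\norm{V_k}\le1$.

\paragraph{Shadowing.}
Since $f$ is $C^2$ with compact support, $\norm{S_k-\phi_{\eps\eta_k}}_{C^1}=O(k^{-1-\gamma})$. The flow satisfies $\norm{D\phi_t}\le e^{\ell|t|}$ and $\norm{D^2\phi_t}\le Ce^{2\ell|t|}$. Put $\Psi_k=\phi_{-\tau_{k+1}}\circ S_k\circ\phi_{\tau_k}$. Comparing with $\id=\phi_{-\tau_{k+1}}\circ\phi_{\eps\eta_k}\circ\phi_{\tau_k}$, we obtain
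\begin{equation}\label{eq:Psi}
  \norm{\Psi_k-\id}_{C^1}=O(k^{-1-\gamma+3\ell c}).
\end{equation}
Let $\Xi_k=\phi_{-\tau_k}(\widetilde V_k)$. By \eqref{eq:free} and \eqref{eq:Psi}, $\Xi_{k+1}-\Xi_k=O(k^{-1-\gamma+3\ell c})$. So $\Xi_k$ converges to some $\Xi$, and
\[
  \norm{\widetilde V_k-\phi_{\tau_k}(\Xi)}\le e^{\ell|\tau_k|}\norm{\Xi_k-\Xi}=O(k^{-\gamma+4\ell c})\to0 .
\]
Since $f$ is bounded, we may replace $\tau_k$ by $c\log k$. With \eqref{eq:UV}, this proves the convergence.

\paragraph{Every set of positive measure is reached.}
Choose $r'<1$ such that the closed ball $\mathcal B$ of radius $r'$ contains the support of $f$ and meets $E$ in positive measure. Replace $E$ by $E\cap\mathcal B$. The flow preserves $\mathcal B$. Put $\eps_0=(1-r')/4$.

Let $\mathcal G_n$ be generated by all noise variables except $\zeta_n^v$. For $k\ge n$, the objects $\Psi_k,\tau_k,\Lambda_k,N_k$ are $\mathcal G_n$-measurable. Let $\Omega_n\in\mathcal G_n$ be the event that, for all $k\ge n$,
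\[
  e^{\ell|\tau_k|}\sum_{j\ge k}\norm{\Psi_j-\id}_{C^1}\le\eps_0,\qquad |\Lambda_k-1|+\norm{N_k}\le\eps_0 .
\]
By \eqref{eq:Psi} and the bounds on $\Lambda_k$ and $N_k$, we have $\Prob(\Omega_n)\to1$. Fix $n$ with $\Prob(\Omega_n)>0$.

On $\Omega_n$, the compositions $\Psi_k\circ\dots\circ\Psi_n$ converge uniformly to a map $\Psi$. The map $\Psi-\id$ has Lipschitz constant at most $e^{1/4}-1<1$. So $\Psi$ is a bi-Lipschitz homeomorphism of $\R^d$, and $\Psi^{-1}(E)$ has positive measure.

Suppose that $\Omega_n$ occurs and $\Xi_n\in\Psi^{-1}(E)$. Define $z_n=\widetilde V_n$ and $z_{k+1}=S_k(z_k)$. Each $z_k$ lies within $\eps_0$ of $\phi_{\tau_k}(\Psi(\Xi_n))\in\mathcal B$, so
\[
  \Big\lVert\frac{z_k-N_k}{\Lambda_k}\Big\rVert\le\frac{r'+2\eps_0}{1-\eps_0}<1 .
\]
By induction, the second term in \eqref{eq:free} vanishes and $\widetilde V_k=z_k$ for all $k\ge n$. Hence $\Xi=\Psi(\Xi_n)\in E$.

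Finally, given $\mathcal G_n$, the vector $\widetilde V_n$ is a non-degenerate Gaussian. So on $\Omega_n$, the event $\Xi_n\in\Psi^{-1}(E)$ has positive conditional probability. Therefore $\Prob(\Xi\in E)>0$.
\end{proof}

\end{document}
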